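\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problemstatement}[theorem]{Problem}

\newcommand{\nf}[1]{#1^{\downarrow}}
\newcommand{\rdiv}{\preceq_S^r}
\newcommand{\Cand}{\operatorname{Cand}_S}

\title{Right Divisibility in Finite Convergent\\
Prefix- or Suffix-Erasing Systems:\\
A Proof by Counting Letters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Over unary function symbols, intruder deduction leads to a question about words: given a semi-Thue system $S$ and words $u,v$, is $wu\equiv_S v$ for some $w$? Damanik and Tiu showed that this is decidable for finite convergent prefix-erasing systems and for finite convergent suffix-erasing systems, with a separate construction for each class.
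We prove both decidability results by one counting argument. If $w$ is a shortest solution, then every step in a reduction of $wu$ erases a letter of $u$. Hence $|w|\le |v|+(L-1)|u|$, where $L$ is the greatest length of a left-hand side.
We also give a short proof of their linear time bound for a fixed system of the first class, and we lower their time bound for the second class from exponential to polynomial.
\end{abstract}

\section{Introduction}

An attacker in the Dolev--Yao model \cite{DY} builds new messages by applying public operations to those it has seen. Deciding what it can obtain, modulo the equations that the operations satisfy, is the intruder deduction problem. If every operation takes one argument, then a sequence of operations is a word and the equations form a semi-Thue system $S$. The attacker holds $u$, wants $v$, and needs a word $w$ with $wu\equiv_S v$. Whether such a \emph{witness} exists is the right-divisibility problem.

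For a finite convergent system, a proposed witness can be checked by computing two normal forms. The only obstacle to decidability is therefore the lack of a bound on its length.

Damanik and Tiu \cite{DT} studied finite convergent systems that are prefix-erasing, with rules $xy\to y$, or suffix-erasing, with rules $xy\to x$. Their main theorems state that right divisibility is decidable in linear time for each fixed system of the first kind \cite[Theorem~4.6]{DT}, and decidable for each system of the second kind \cite[Theorem~5.5]{DT}. They single out the latter as the new result. The first proof goes through three lemmas on a set of suffix multiples. The second classifies the predecessors of a vertex in the Cayley graph and verifies a backward search by induction. They show by examples that each method fails on the other class.

This paper bounds the length of a witness directly. That makes both constructions unnecessary for decidability and treats the two classes together.

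\textbf{Contributions.}
Let $S$ be finite and convergent, and let $L$ be the greatest length of a left-hand side. If $S$ is prefix-erasing or suffix-erasing, we show that a shortest witness has length at most $|v|+(L-1)|u|$, so that right divisibility is decidable (Theorem~\ref{thm:short}). The proof needs no lemma, and the bound is best possible.

Two further short arguments deal with running time. For a fixed prefix-erasing $S$, we recover the bound $O(|u|+|v|)$ from a loop invariant (Theorem~\ref{thm:prefix}). Theorems~\ref{thm:short} and~\ref{thm:prefix} thus contain both main theorems of \cite{DT} at full strength. For a suffix-erasing $S$, we go further and give a polynomial-time algorithm (Theorem~\ref{thm:suffix}). Table~\ref{tab:compare} compares the bounds. No result of \cite{DT} is used in our proofs. We do not revisit its separate undecidability theorem for term rewriting.

\begin{table}[t]
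\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\toprule
\textbf{Class} & \textbf{Time in \cite{DT}} & \textbf{Time here} & \textbf{Shortest witness}\\
\midrule
Prefix-erasing & $O(|u|+|v|)$ & $O(|u|+|v|)$ & $\le |v|+(L-1)|u|$\\
Suffix-erasing & $2^{O(|u|)}\operatorname{poly}(|u|,|v|)$ & $O(|u|^2+|v|)$ & $\le |v|+(L-1)|u|$\\
\bottomrule
\end{tabular}
\caption{Right divisibility for a fixed finite convergent system.}
\label{tab:compare}
\end{table}

\textbf{Related Works.}
Right divisibility is decidable for finite convergent monadic systems \cite{Book83}, but can be undecidable for finite convergent length-reducing ones \cite{Otto84}. So no computable bound on witnesses holds for the larger class. Bounding a shortest solution is nevertheless a classical method there: Narendran and Otto applied it to conjugacy \cite{NO85}.

Apart from \cite{DT}, the closest work is by Ak\c{c}am et al.\ \cite{Akcam}, who call suffix-erasing systems \emph{dwindling}. In solving the fixed-point equation $\alpha W\equiv_S W$, they show that rewriting $AX$, with $A$ irreducible, leaves a prefix of $A$ followed by an ever shorter subsequence of $X$ \cite[Lemma~1.5]{Akcam}. The suffix-erasing case of the claim in our main proof is this observation. We apply it with the unknown in the role of $A$, where it bounds the length of the unknown, and we show that minimality forces the same behaviour on prefix-erasing rules.

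Decidability for finite convergent prefix-erasing systems also follows from the work of Abadi and Cortier on subterm theories \cite{AC}, as noted in \cite{DT}. The mirror-image problem is covered by Hono, Narendran and Veras, who solve $uw\equiv_S v$ for finite convergent forward-closed systems with a pushdown automaton \cite[Corollary~3.7]{HNV}. Their automaton appears adaptable to an unknown on the left, but our proofs need no theory of context-free languages. Section~\ref{sec:suffix} shares two elementary devices with their Lemmas~3.2 and~3.4: reduction from left to right, and dropping a first letter that no redex touches.

\textbf{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:erasing} defines the two classes and gives the whole proof of decidability. Sections~\ref{sec:prefix} and~\ref{sec:suffix} establish the time bounds, and Section~\ref{sec:conclusion} discusses the limits of the method. Appendix~\ref{app:proofs} proves two lemmas that are needed only for the time bounds.

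\section{Preliminaries}
\label{sec:prelim}

We use only the basic vocabulary of string rewriting, for which \cite{BO} is a standard reference.

\subsection{String Rewriting}

A \emph{semi-Thue system} (STS) $S=(\Gamma,R)$ consists of a finite alphabet $\Gamma$ and a set $R$ of rules $\ell\to r$ with $\ell,r\in\Gamma^*$. It is \emph{finite} if $R$ is. A \emph{step} has the form $p\ell q\to_S prq$, and the displayed occurrence of $\ell$ is its \emph{redex}. A \emph{reduction}, written $\to_S^*$, is a sequence of zero or more steps. The equivalence relation generated by $\to_S$ is a congruence, denoted by $\equiv_S$. The empty word is $\varepsilon$. Prefixes and suffixes of a word may be empty or the whole word.

A word is \emph{irreducible} if no step applies to it. Every factor of such a word is irreducible too. The system is \emph{convergent} if it is terminating and confluent. Each word $z$ then reduces to a unique irreducible word $\nf{z}$, its \emph{normal form}, and
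\[
z\equiv_S v \quad\Longleftrightarrow\quad \nf{z}=\nf{v}
\quad\Longleftrightarrow\quad z\to_S^*\nf{v}.
\]

For a finite system, $L$ denotes the greatest length of a left-hand side, with $L=1$ if $R$ is empty. We put $\|R\|=1+\sum_{(\ell\to r)\in R}|\ell|$. Running times refer to a random-access machine.

\subsection{Right Divisibility Problem}

We write $u\rdiv v$ if $wu\equiv_S v$ for some word $w$, and we call $w$ a \emph{witness}. The relation $\rdiv$ is transitive and depends only on the congruence classes of its arguments.

\begin{problemstatement}[Right divisibility for $S$]
On input $u,v\in\Gamma^*$, determine whether $u\rdiv v$.
\end{problemstatement}

\emph{Left divisibility} is the same problem for the equation $uw\equiv_S v$. Reversing all words and rules exchanges the two problems and preserves convergence.

\section{STS with Erasing Rules and Their Shortest Witnesses}
\label{sec:erasing}

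In this section, we prove decidability for both of the following classes.

\begin{definition}[\cite{DT}]
An STS is \emph{prefix-erasing} if all its rules have the form $xy\to y$ with $x\neq\varepsilon$. It is \emph{suffix-erasing} if all its rules have the form $xy\to x$ with $y\neq\varepsilon$.
\end{definition}

Reversal exchanges the two classes. In either one, a step erases between $1$ and $L$ consecutive letters, which we call its \emph{block}. The block is at the start of the redex in the first class, and at its end in the second. Letters are never created or reordered, so throughout a reduction of $wu$ each letter can be traced back to a position in $w$ or in $u$.

\begin{theorem}[Short witnesses]
\label{thm:short}
Let $S$ be a finite convergent STS that is prefix-erasing or suffix-erasing. If $u\rdiv v$, then some witness $w$ satisfies
\[
|w|\le |v|+(L-1)|u|.
\]
Consequently, right divisibility for $S$ is decidable.
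\end{theorem}

\begin{proof}
Let $w$ be a shortest witness, and fix a reduction $wu\to_S^*\nf{v}$. We claim that \emph{every step erases a letter of $u$}.

If not, consider the first step whose block $e$ consists of letters of $w$ only. Each earlier block contained a letter of $u$, so what remains of $w$ at this point is a prefix of $w$. Thus $w=w_1ew_2$, no letter of $w_1e$ has yet been erased, and the step is $w_1ez\to_S w_1z$ for some $z$.
\begin{itemize}
\item If $S$ is suffix-erasing, the redex of this step ends with $e$. So $w_1e\to_S w_1$, and $w_1w_2u\equiv_S wu\equiv_S v$.
\item If $S$ is prefix-erasing, each earlier redex began with its block, and therefore lay to the right of $w_1e$. So $w_2u\to_S^* z$, and $w_1w_2u\equiv_S w_1z\equiv_S v$.
\end{itemize}
In both cases $w_1w_2$ is a shorter witness. This contradiction proves the claim.

Hence there are at most $|u|$ steps, and each erases at most $L-1$ letters of $w$. At most $|\nf{v}|\le|v|$ letters of $w$ survive, which gives the bound. To decide whether $u\rdiv v$, test $\nf{(wu)}=\nf{v}$ for the finitely many $w$ within the bound.
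\end{proof}

\begin{example}[The bound is attained]
Let $L\ge2$ and $\Gamma=\{a,b,c\}$, and take the single rule $a^{L-1}b\to\varepsilon$. This system lies in both classes. It is convergent because its left-hand side does not overlap itself. For $u=b^n$ and $v=c^k$, the word $c^ka^{(L-1)n}$ is a witness. None is shorter, since a witness must supply $k$ letters $c$, and $L-1$ letters $a$ for each letter of $u$.
\end{example}

The remaining sections concern running time. They use the familiar stack procedure for normal forms \cite{Book82}, which for erasing rules needs at most one step per letter.

\begin{lemma}[Reduction in one pass]
\label{lem:pass}
Let $S$ be a finite convergent STS.
\begin{enumerate}
\item[(i)] If $S$ is suffix-erasing, $w$ is irreducible and $u$ is any word, then there is a reduction $wu\to_S^*\nf{(wu)}$ in which, at every step, the word to the right of the redex is a suffix of $u$.
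\item[(ii)] If $S$ is prefix-erasing or suffix-erasing, then normal forms can be computed in time $O(\|R\|)$ per input letter.
\end{enumerate}
\end{lemma}

\section{Right divisibility takes linear time for a fixed finite convergent prefix-erasing STS}
\label{sec:prefix}

In this section, we reprove \cite[Theorem~4.6]{DT}. Algorithm~\ref{alg:prefix} is essentially the procedure with jumps from \cite[Appendix~A.8]{DT}. What changes is its justification: we do not need to show that it finds a minimal suffix, or to characterise when a single letter can be removed.

\begin{definition}[Removable prefix]
A nonempty word $q$ is a \emph{removable prefix} of $m$ if there are words $p,y$ such that $pqy\to y$ is a rule and $qy$ is a prefix of $m$.
\end{definition}

\begin{algorithm}[ht]
\caption{Right divisibility, prefix-erasing case}
\label{alg:prefix}
\begin{algorithmic}[1]
\State $m\gets\nf{u}$
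\While{$m$ has a removable prefix $q$}
  \State delete $q$ from the front of $m$
\EndWhile
\State \Return whether $m$ is a suffix of $\nf{v}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear time]
\label{thm:prefix}
For a fixed finite convergent prefix-erasing STS $S$, Algorithm~\ref{alg:prefix} decides whether $u\rdiv v$ in time $O(|u|+|v|)$.
\end{theorem}

\begin{proof}
An iteration replaces $m=qm'$ by $m'$, and the rule $pqy\to y$ gives $pm\to_S m'$. So $m'\rdiv m$ and $m\rdiv m'$. Hence the loop maintains the invariant that $m$ is irreducible and that $u\rdiv v$ if and only if $m\rdiv v$.

Consider the final $m$. In any word $wm$, a redex must start in $w$, because $m$ is irreducible. Its block must also end in $w$, since otherwise the part of the block inside $m$ would be a removable prefix. So a word ending in $m$ rewrites only to words ending in $m$. If $m\rdiv v$, then $wm\to_S^*\nf{v}$ for some $w$, and therefore $m$ is a suffix of $\nf{v}$. Conversely, $\nf{v}=wm$ implies $m\rdiv v$.

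The two normal forms take linear time by Lemma~\ref{lem:pass}(ii), and so does the suffix test. The loop has at most $|u|$ iterations. Each test of its condition reads at most $L$ letters of $m$, and each deletion advances a pointer.
\end{proof}

\begin{example}
Take the single rule $abcc\to cc$ and $u=bcca$. The prefix $b$ is removable, and the remaining word $cca$ has no removable prefix. So $bcca\rdiv v$ exactly when $\nf{v}$ ends in $cca$.
\end{example}

Reversal gives the dual statement.

\begin{corollary}
For a fixed finite convergent suffix-erasing STS, left divisibility is decidable in time $O(|u|+|v|)$.
\end{corollary}

\section{Right divisibility takes polynomial time for finite convergent suffix-erasing STS}
\label{sec:suffix}

Decidability for this class was settled by Theorem~\ref{thm:short}. In this section, we improve on the exponential running time of \cite[Appendix~A.9]{DT}. We multiply $u$ on the left by one letter at a time, and keep only the products that belong to a small set known in advance.

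\begin{definition}[Candidates]
The set of \emph{candidates} for a word $u$ is
\[
\Cand(u)=\{\nf{(ts)} : t \text{ is $\varepsilon$ or a suffix of a left-hand side},\ s\text{ is a suffix of }u\}.
\]
The graph $G_S(u)$ has the candidates as vertices. For each candidate $z$ and each $c\in\Gamma$ such that $\nf{(cz)}$ is a candidate, it has an edge from $z$ to $\nf{(cz)}$.
\end{definition}

\begin{lemma}[Candidates suffice]
\label{lem:cand}
Let $S$ be a finite convergent suffix-erasing STS. Then $u\rdiv v$ if and only if some vertex reachable from $\nf{u}$ in $G_S(u)$ is a suffix of $\nf{v}$.
\end{lemma}

\begin{theorem}[Polynomial time]
\label{thm:suffix}
Given a finite convergent suffix-erasing STS $S=(\Gamma,R)$ and words $u,v$, one can decide whether $u\rdiv v$ in time polynomial in $|\Gamma|+\|R\|+|u|+|v|$. For fixed $S$, the time is $O(|u|^2+|v|)$.
\end{theorem}

\begin{proof}
There are at most $\|R\|(|u|+1)$ pairs $(t,s)$, and each word $ts$ has length at most $L+|u|$. Compute their normal forms by Lemma~\ref{lem:pass}(ii), and store them in a trie. The edges leaving a vertex are then found by $|\Gamma|$ normalisations and lookups. Compute $\nf{v}$, search the graph from $\nf{u}$, and test whether some vertex reached is a suffix of $\nf{v}$. This takes polynomial time and is correct by Lemma~\ref{lem:cand}. For fixed $S$, computing $\nf{v}$ costs $O(|v|)$, and the rest consists of $O(|u|+1)$ operations that each cost $O(|u|+1)$.
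\end{proof}

\begin{example}
Both systems below are convergent, as their left-hand sides have no overlaps.
\begin{enumerate}
\item[(i)] Let $\Gamma=\{a,b\}$, $R=\{abb\to ab\}$ and $u=bb$. The candidates are $\varepsilon,b,b^2,b^3,b^4,ab$, and exactly the last four are reachable from $u$. So $bb\rdiv v$ exactly when $\nf{v}$ ends in $bb$ or $ab$.
\item[(ii)] Let $\Gamma=\{a,b,c\}$, $R=\{ac\to\varepsilon,\ bc\to\varepsilon\}$, $u=c^n$ and $v=\varepsilon$. The backward search of \cite{DT} lists all irreducible witnesses, which include the $2^n$ words in $\{a,b\}^n$. The graph $G_S(u)$ has only the $n+2$ vertices $\varepsilon,c,\dots,c^{n+1}$.
\end{enumerate}
\end{example}

Again, reversal gives the dual statement.

\begin{corollary}
For finite convergent prefix-erasing STSs, left divisibility is decidable in polynomial time, even when the system is part of the input.
\end{corollary}

\section{Conclusion and Further Research}
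\label{sec:conclusion}

Finite convergent prefix-erasing systems and finite convergent suffix-erasing systems have decidable right divisibility for the same reason: with a shortest witness, each step uses up a letter of the given word $u$.

The argument needs all rules to keep their context on the same side of the block. It does not cover systems that mix the two kinds of rule, or factor-erasing rules $xyz\to xz$, for which Damanik and Tiu conjecture undecidability. A direction for further work is to look for a similar bound on smallest recipes in their convergent variable-lifting term rewriting systems, for which they ask whether deduction is decidable \cite[Section~6]{DT}.

\begin{thebibliography}{10}

\bibitem{AC}
M.~Abadi and V.~Cortier.
Deciding knowledge in security protocols under equational theories.
\emph{Theoretical Computer Science}, 367:2--32, 2006.

\bibitem{Akcam}
Z.~Ak\c{c}am, D.~S. Hono~II, P.~Narendran, and A.~Pulver.
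On problems dual to unification: The string-rewriting case.
arXiv:2103.00386, 2021. Another version has K.~A. Cornell as a further author; numbering follows the four-author version.

\bibitem{Book82}
R.~V. Book.
Confluent and other types of Thue systems.
\emph{Journal of the ACM}, 29:171--182, 1982.

\bibitem{Book83}
R.~V. Book.
Decidable sentences of Church--Rosser congruences.
\emph{Theoretical Computer Science}, 24:301--312, 1983.

\bibitem{BO}
R.~V. Book and F.~Otto.
\emph{String-Rewriting Systems}.
Springer, 1993.

\bibitem{DT}
R.~O.~P. Damanik and A.~Tiu.
Right divisibility in erasing semi-Thue systems: A minimal view of intruder deduction.
arXiv:2608.03274, 2026.

\bibitem{DY}
D.~Dolev and A.~C. Yao.
On the security of public key protocols.
\emph{IEEE Transactions on Information Theory}, 29:198--208, 1983.

\bibitem{HNV}
D.~S. Hono~II, P.~Narendran, and R.~Veras.
Lynch-Morawska systems on strings.
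arXiv:1604.06509, 2016.

\bibitem{NO85}
P.~Narendran and F.~Otto.
Complexity results on the conjugacy problem for monoids.
\emph{Theoretical Computer Science}, 35:227--243, 1985.

\bibitem{Otto84}
F.~Otto.
Some undecidability results for non-monadic Church--Rosser Thue systems.
\emph{Theoretical Computer Science}, 33:261--278, 1984.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:pass}}

\begin{proof}
(i) Keep the current word in the form $zs$, where $z$ is irreducible and $s$ is a suffix of $u$. Initially $z=w$ and $s=u$. While $s=cs'$ for a letter $c$, proceed as follows. If $zc$ is irreducible, continue with the pair $zc,s'$. Otherwise $zc$ has a redex, which must end at $c$ and is thus followed by $s'$. Rewriting it turns $zc$ into a prefix $z'$ of $z$. This prefix is irreducible, and we continue with the pair $z',s'$. When $s=\varepsilon$, we have $z=\nf{(wu)}$.

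(ii) For a suffix-erasing system, run this procedure with $w=\varepsilon$, holding $z$ on a stack. Each letter requires one comparison of the top of the stack with each left-hand side, and at most $L$ pops. For a prefix-erasing system, run the mirror image of the procedure.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cand}}

\begin{proof}
Every vertex reachable from $\nf{u}$ has the form $\nf{(wu)}$. If $\nf{v}=p\,\nf{(wu)}$, then $pw$ is a witness for $u\rdiv v$.

Conversely, suppose that $u\rdiv v$. Then there are words $w$ such that $\nf{(wu)}$ is a suffix of $\nf{v}$. Choose a shortest one. It is irreducible, since rewriting would shorten it without changing $\nf{(wu)}$. It suffices to show that $\nf{(w_2u)}$ is a candidate for every factorisation $w=w_1w_2$. Indeed, taken in order of increasing $|w_2|$, these words then form a path from $\nf{u}$ to $\nf{(wu)}$.

The case $w_2=\varepsilon$ is clear, so let $w_2\ne\varepsilon$. Write $w=cw'$ with $c\in\Gamma$, and fix a reduction of $wu$ as in Lemma~\ref{lem:pass}(i). The redex of some step contains the initial letter $c$. Otherwise we would have $\nf{(wu)}=c\,\nf{(w'u)}$, and $w'$ would contradict the choice of $w$.

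There is therefore a first step whose redex starts within the first $|w_1|+1$ positions. All earlier redexes lie to the right of $w_1$, so this step is applied to a word $w_1z$ with $w_2u\to_S^* z$. Its redex starts no later than the first letter of $z$. It ends inside $z$, because $w_1$ is irreducible, and the word to its right is a suffix $s$ of $u$. Hence $z=ts$, where $t$ is a suffix of the redex. So $\nf{(w_2u)}=\nf{(ts)}$ is a candidate.
\end{proof}

\end{document}
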